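\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Lower bounds and a superexponential example for the periodic turnpike property of heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the exponential periodic turnpike estimate can be improved for stabilizable and detectable linear quadratic problems governed by a time-periodic heat equation on a flat torus or a rectangular box of arbitrary proportions. We prove matching upper and lower bounds, for every initial state and periodic target, in two cases. In the first, the dimension is arbitrary, and the potential and the weights are Gevrey functions (after even reflection, for a box). In the second, the dimension is at most three, the potential is continuous and the weights are bounded operators. In both cases we show that the Floquet solutions are complete, with no smallness assumption. In every dimension $d\geq9$, we then construct a flat torus, a trigonometric potential and nonlocal periodic weights for which a nontrivial optimal trajectory approaches the turnpike like $\exp(-ct^{4/3})$. For that equation the exponent $4/3$ is optimal.
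\end{abstract}

\tableofcontents

\section{Introduction}

Turnpike theorems originate in mathematical economics. They assert that, over a long horizon, an optimal trajectory spends most of its time near a distinguished one. The latter may be a steady state (see, e.g., \cite{PZ,TZZ}) or, when the data are periodic, a periodic orbit (see \cite{Sam,TZZ}).

In \cite{TZeZ}, Tr\'elat, Zeng and Zhang studied linear quadratic (LQ) problems with periodic coefficients in Hilbert spaces. Under stabilizability and detectability, they bounded the distance to the periodic turnpike by a multiple of $e^{-\nu t}+e^{-\nu(T-t)}$. Their first example is the heat equation with a time-periodic potential. Another proof in finite dimension is given in \cite{YZZ}, and the Burgers equation is treated in \cite{Burgers}. These results are upper bounds.

In finite dimension, Floquet's theorem shows that a nontrivial trajectory of the optimal closed loop cannot decay faster than exponentially. For parabolic equations this is a delicate matter. There are abstract periodic parabolic equations all of whose solutions decay superexponentially (see \cite{EKZ}). For the heat equation with a periodic potential, even without control, the completeness of Floquet solutions is stated as an open problem in Kuchment's survey \cite{Ku2}. The positive results in the literature concern one space dimension \cite{CLM}, or require smallness or spectral gap conditions (see \cite[Chapter 5]{Ku1}, which includes the work of Miloslavskii). The spatial averaging principle of \cite{MS} is a substitute for spectral gaps on planar rectangles and on the three-dimensional cube.

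In the present paper we work on flat tori and boxes, with no arithmetic condition on their shape. For Gevrey coefficients in any dimension, and for general weights in dimension at most three, we prove that the Floquet solutions of the optimal closed loop are complete. We deduce a two-sided turnpike estimate (Theorem~\ref{main}). In particular, Kuchment's question has a positive answer for all Gevrey potentials on all flat tori. We then show that the lower bound is false for general weights in dimension $d\geq9$ (Theorem~\ref{example}). In that example the uncontrolled equation has a complete Floquet system, and the optimal feedback destroys it.

The lower bound rests on a resolvent estimate for the extremal system (Proposition~\ref{resolvent}). Passing from resolvent bounds to completeness through entire functions is the classical method of Keldysh (see \cite{GK,Ku1}). In the Gevrey case we prove the estimate with separated clusters of resonant frequencies and Cartan's lemma, two tools from the theory of quasi-periodic operators (see \cite{Bo}). In the example, the monodromy operator carries a solution to higher and higher frequencies, as in \cite{EKZ}. The new difficulty is that the perturbation must be an optimal feedback, and such a feedback is small at high frequency. To deal with it we use Berg's gradual exchange \cite{Be}, together with a Diophantine choice of the torus.

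Section~\ref{results} contains the statements. Section~\ref{aux} gives the auxiliary results, including Proposition~\ref{resolvent}. The two theorems are proved in Sections~\ref{proof1} and~\ref{proof2}, and Section~\ref{comments} lists what remains open.

\section{Main results}\label{results}

\subsection{Formulation of the LQ optimal control problem}

Throughout, $\Omega$ is either a flat torus of dimension $d$, or a box $\prod_{i=1}^d(0,b_i)$ with Dirichlet conditions. We write a flat torus as $\R^d/(2\pi\Z)^d$, with
\[
-\Delta e^{ik\cdot x}=q(k)e^{ik\cdot x},\qquad k\in\Z^d,
\]
where $q$ is a positive definite quadratic form with polar form $q(\cdot,\cdot)$. To a box we attach the flat torus $\prod\R/2b_i\Z$, to which states are extended by odd reflection and coefficients by even reflection. Fourier coefficients always refer to this torus. We set $H=L^2(\Omega;\mathbb C)$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to positive constants.

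Let $\theta>0$, let $a(x,t)$ be continuous, possibly complex, and $\theta$-periodic in $t$, and set $A(t)=\Delta-a(\cdot,t)$. Let $\mathcal U$ be a Hilbert space. The \emph{weights} are $\theta$-periodic families $B(t)\in L(\mathcal U,H)$, $C(t)\in L(H)$ and $Q(t)\in L(\mathcal U)$, strongly continuous together with their adjoints, with $C(t)\geq0$ and $Q(t)$ uniformly positive. We set
\[
S=BQ^{-1}B^*,\qquad G=C^*C.
\]
Given $y_0\in H$ and a $\theta$-periodic $y_d\in C(\R;H)$, the problem $(LQ)^T$ is to minimize
\[
\frac12\int_0^T\Big(\|C(y-y_d)\|^2+\|Q^{1/2}u\|^2\Big)dt
\quad\text{subject to}\quad \dot y=Ay+Bu,\quad y(0)=y_0 .
\]
Its optimal state, control and adjoint state $(y^T,u^T,\lambda^T)$ form the unique mild solution of
\begin{equation}\label{ext}
\dot y=Ay-S\lambda,\qquad \dot\lambda=-A^*\lambda-G(y-y_d),\qquad u=-Q^{-1}B^*\lambda,
\end{equation}
with $y(0)=y_0$ and $\lambda(T)=0$.

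As in \cite{TZeZ}, we call the problem \emph{stabilizable and detectable} if $A+BK_1$ and $A+K_2C$ are exponentially stable for some strongly continuous $\theta$-periodic $K_1,K_2$. In that case the following holds (see \cite{D} and \cite[Section 3]{TZeZ}). The Riccati equation
\begin{equation}\label{ric}
\dot P+A^*P+PA-PSP+G=0
\end{equation}
has a unique nonnegative $\theta$-periodic mild solution $P$. The evolution operator $U(t,s)$ of $F=A-SP$ is exponentially stable. The periodic optimal control problem has a unique optimal triple $(y_\theta,u_\theta,\lambda_\theta)$, which solves \eqref{ext} and is the turnpike.

We fix $T_0\in[0,\theta)$ and always take $T\in T_0+\theta\mathbb N$, so that $\lambda_\theta(T)=\lambda_\theta(T_0)$. The distance to the turnpike is
\[
\cD_T(t)=\|y^T(t)-y_\theta(t)\|+\|u^T(t)-u_\theta(t)\|+\|\lambda^T(t)-\lambda_\theta(t)\|.
\]
A \emph{Floquet rate} is a number $\nu>0$ such that $U(\theta,0)$ has an eigenvalue of modulus $e^{-\theta\nu}$.

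\subsection{The two-sided turnpike theorem}

We consider two alternative assumptions.
\begin{itemize}
\item[(H1)] The operators $S(t)$ and $G(t)$ are multiplications by functions, and for some $\beta\in(0,1)$ each $f\in\{a,S,G\}$ satisfies
\[
\sum_{m\in\Z^d}e^{|m|^\beta}\sup_t|\hat f(m,t)|<\infty .
\]
\item[(H2)] $d\leq3$.
\end{itemize}
Assumption (H1) means that the coefficients belong to some Gevrey class in $x$ on the torus, uniformly in $t$.

\begin{theorem}\label{main}
Assume that the problem is stabilizable and detectable, and that {\rm(H1)} or {\rm(H2)} holds.
\begin{itemize}
\item[\rm(i)] The generalized eigenvectors of $U(\theta,0)$ span a dense subspace of $H$. If $h\neq0$, then $U(t,0)h$ does not decay faster than every exponential.
\item[\rm(ii)] For every $y_0$ and $y_d$, there are Floquet rates $\nu_0,\nu_1$ and integers $m_0,m_1\geq0$ such that, for all large $T\in T_0+\theta\mathbb N$ and all $t\in[0,T]$,
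\begin{equation}\label{two}
\cD_T(t)\asymp\|y_0-y_\theta(0)\|(1+t)^{m_0}e^{-\nu_0t}
+\|\lambda_\theta(T_0)\|(1+T-t)^{m_1}e^{-\nu_1(T-t)} .
\end{equation}
The constants depend on the data, including $y_0$, $y_d$ and $T_0$, but not on $t$ or $T$.
\end{itemize}
\end{theorem}

\subsection{Examples}

\subsubsection{Localized control}
The heat example of \cite{TZeZ} has $B=\chi_\omega$ and $C=Q=I$, with $\omega$ open and nonempty. Pose it on a torus or a box. It is detectable because $C=I$. Stabilizability is a standard consequence of null controllability \cite{FI}, applied on the torus. Hence \eqref{two} holds for every continuous periodic potential if $d\leq3$. It holds in every dimension if $a$ is Gevrey as in (H1) and $\chi_\omega$ is replaced by a nonzero Gevrey function with compact support in $\omega$.

\subsubsection{The uncontrolled equation}
Take $B=C=0$, and add a constant to $a$ to make the equation stable. Part (i) then says that the Floquet solutions of $\partial_ty=\Delta y-a(x,t)y$ are complete on every flat torus and every box, provided that $a$ is Gevrey as in (H1), or that $a$ is continuous and $d\leq3$.

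\subsubsection{A superexponential turnpike}
For $d\geq9$, consider the torus and the potential given by
\begin{equation}\label{torus}
\begin{gathered}
q(k)=(k_1+2^{1/3}k_2+2^{2/3}k_3)^2+q'(k),\qquad
q'(k)=\sum_{j=2}^6k_j^2+\sqrt2\sum_{j=7}^dk_j^2,\\
a(x,t)=1+2\varepsilon\cos(x_1-t).
\end{gathered}
\end{equation}
For $0<\varepsilon\leq1/4$ the uncontrolled equation is exponentially stable, so the problem is stabilizable and detectable for all weights. We take $y_d=0$, so that the turnpike is zero.

\begin{theorem}\label{example}
Let $d\geq9$. There exist $\varepsilon\in(0,1/4]$ and $\theta\in2\pi\mathbb N$ such that the following holds for \eqref{torus} and $y_d=0$.
\begin{itemize}
\item[\rm(i)] There are $\theta$-periodic weights $B,C$, with $\mathcal U=H$ and $Q=I$, an initial state $y_0\neq0$ and $c>0$ such that
\[
\cD_T(t)\lesssim\exp(-c\,t^{4/3})
\]
uniformly for large $T\in T_0+\theta\mathbb N$ and $t\in[0,T]$.
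\item[\rm(ii)] For every choice of weights there is $c'>0$ such that this bound, with $c'$ in place of $c$, forces $y_0=0$.
\end{itemize}
\end{theorem}

Thus neither the condition on the weights in (H1) nor the presence of a bound on the dimension in (H2) can be removed.

\section{Auxiliary results}\label{aux}

\subsection{Reminders on the dichotomy transformation}

In this subsection we assume only stabilizability and detectability. The homogeneous extremal system is
\begin{equation}\label{hom}
\dot y=Ay-S\lambda,\qquad\dot\lambda=-A^*\lambda-Gy .
\end{equation}
The operator $F$ is a bounded perturbation of $\Delta$. Hence, for $t>s$, $U(t,s)$ maps $H$ boundedly into $H^1(\Omega)$, and its singular values are $O(n^{-1/d})$. Writing $U(t,s)$ as a product of arbitrarily many such factors, we see that it belongs to the Schatten class of every order $p>0$. By backward uniqueness \cite{LM}, $U(t,s)$ and $U^*(t,s)$ are injective.

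Define the periodic operator
\[
W(t)=\int_{-\infty}^tU(t,s)S(s)U^*(t,s)\,ds .
\]
It is compact, being the norm limit of $U(t,s)W(s)U^*(t,s)$ as $s\uparrow t$. The next lemma is the transformation of \cite{TZZ,YZZ}, in our setting.

\begin{lemma}\label{dich}
If $\dot w=Fw$ and $\dot z=-F^*z$ on an interval, then $y=w-Wz$ and $\lambda=Py+z$ solve \eqref{hom}.
\end{lemma}

\begin{proof}
The definition of $W$ gives
\[
W(t)z(t)=U(t,s)W(s)z(s)+\int_s^tU(t,r)S(r)z(r)\,dr .
\]
Hence $\dot y=Fy-Sz=Ay-S\lambda$. By the integral form of \eqref{ric} and Fubini's theorem, $Py$ is a mild solution of
\[
(Py)'=-A^*Py-Gy+PSPy-PS\lambda .
\]
Adding $\dot z=-A^*z+PSz$ gives the equation for $\lambda$.
\end{proof}

\begin{lemma}\label{rep}
The operator $J=I-P(T_0)W(T_0)$ is invertible. Set
\[
h=y_0-y_\theta(0),\qquad g=-J^{-1}\lambda_\theta(T_0),\qquad
\delta_T=\|U(T,0)h\|+\|U^*(T,0)g\| .
\]
For large $T$ there are $w_T,z_T\in H$ such that, uniformly in $T$ and $t\in[0,T]$,
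\[
\cD_T(t)\asymp\|U(t,0)w_T\|+\|U^*(T,t)z_T\|,\qquad
\|w_T-h\|+\|z_T-g\|\lesssim\delta_T .
\]
\end{lemma}

\begin{proof}
Since $W(T_0)$ is compact, it suffices to show that $J$ is injective. Let $Jz_0=0$, and apply Lemma~\ref{dich} on $(-\infty,T_0]$ with $w=0$ and $z(t)=U^*(T_0,t)z_0$. The resulting solution tends to zero at $-\infty$ and has $\lambda(T_0)=0$. Integrating
\[
\tfrac{d}{dt}\langle y,\lambda\rangle=-\langle S\lambda,\lambda\rangle-\|Cy\|^2
\]
gives $Cy=0$. The backward equation for $\lambda$ then gives $\lambda=0$. So $y$ is a bounded solution of $\dot y=(A+K_2C)y$ on $(-\infty,T_0]$, and therefore $y=0$. Thus $z=\lambda-Py=0$.

Now apply Lemma~\ref{dich} with $w(t)=U(t,0)w_T$ and $z(t)=U^*(T,t)z_T$. We obtain $(y^T-y_\theta,\lambda^T-\lambda_\theta)$ as soon as the boundary conditions hold, that is,
\[
w_T=h+W(0)U^*(T,0)z_T,\qquad z_T=g-J^{-1}P(T_0)U(T,0)w_T .
\]
Since $\|U(T,0)\|\to0$, a Neumann series solves this system and gives the second estimate. The first one holds because $(w,z)\mapsto(y,\lambda)$ and its inverse are bounded uniformly in $t$, and $u^T-u_\theta=-Q^{-1}B^*(\lambda^T-\lambda_\theta)$.
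\end{proof}

\subsection{A resolvent estimate}

Let $\varpi=2\pi/\theta$. For $s=\tau+i\sigma$, consider the operators
\[
L_s=\partial_t-\Delta+a-s,\qquad
\cH_s=\begin{pmatrix}L_s&S\\ G&\partial_t+\Delta-\bar a-s\end{pmatrix}
\]
on $L^2(\R/\theta\Z;H)$ and on its square. Their domains are defined by $\partial_tf,\Delta f\in L^2$ and the boundary conditions.

\begin{proposition}\label{resolvent}
Assume {\rm(H1)} or {\rm(H2)}. There is a set $\mathcal T\subset(0,\infty)$ of positive lower density such that, for each $\tau\in\mathcal T$, there is $\sigma\in\R$ with
\begin{equation}\label{res}
\|\cH_{\tau+i\sigma}f\|\geq e^{-\tau}\|f\|\qquad\text{for all $f$ in the domain}.
\end{equation}
\end{proposition}

We shall use Cartan's estimate \cite[Chapter I, Theorem 11]{Le}. Let $\psi$ be holomorphic on $|z|\leq2e\rho$, with $\psi(0)=1$ and $|\psi|\leq e^\Lambda$, and let $0<\eta<1$. Then
\begin{equation}\label{cartan}
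\log|\psi(z)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)\Lambda
\end{equation}
for $|z|\leq\rho$, outside discs whose radii sum to at most $4\eta\rho$.

\begin{proof}[Proof of Proposition~\ref{resolvent} under {\rm(H1)}]
By reflection we may assume that $\Omega$ is a torus. We prove the assertion for all large $\tau$. In the space-time Fourier basis, $\cH_s=D+V-s$. Here $D$ is diagonal with entries $i\varpi j\pm q(k)$, and $V$ is multiplication by a $2\times2$ matrix function. Set
\[
v_m=\sup_t\|\hat V(m,t)\|,\qquad v=1+\sum_me^{|m|^\beta}v_m,\qquad
\cS=\{k:|q(k)-\tau|\leq4v\}.
\]
Then $\|V\|\leq v$ and $\#\cS\lesssim\tau^{d/2}$. Fix $p=(d+4)/\beta$.

\emph{Step 1: the geometry near a resonant frequency.}
We claim that for every $k_0\in\cS$ there is $N$ with $\log\tau\leq N\leq(\log\tau)^{O(1)}$ such that, for $R=N^p$ and $m\in\Z^d$,
\begin{equation}\label{geo}
|m|\leq R\ \text{ and }\ |q(k_0+m)-\tau|\leq R
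\quad\Longrightarrow\quad q(k_0+m)-\tau\geq\tfrac12q(m)-N .
\end{equation}
Let $R_0=\log\tau$, $R_{j+1}=R_j^{(2d+3)p}$, and
\[
Z_j=\{m\in\Z^d:|m|\leq R_j,\ |q(k_0+m)-\tau|\leq R_j\}.
\]
The linear spans of the $Z_j$ increase with $j$. Hence $Z_j$ and $Z_{j+1}$ have the same span for some $j\leq d$. Choose a basis $m_1,\dots,m_r\in Z_j$ of this span. Expanding $q(k_0+m_i)$ gives $|q(k_0,m_i)|\lesssim R_j^2$.

The Gram determinant of this basis is a positive integer. By Cramer's rule, the coordinates of a vector $m$ of the span are therefore at most $R_j^{d-1}|m|$. So, for $m\in Z_{j+1}$,
\[
2|q(k_0,m)|\leq O(R_j^{d+1})|m|\leq\tfrac12q(m)+O(R_j^{2d+2}).
\]
This gives \eqref{geo} with $N=R_j^{2d+3}$ and $R=R_{j+1}$.

\emph{Step 2: the choice of $\sigma$.}
For $k_0\in\cS$, let $\cB=\{k:|k-k_0|\leq R/2\}$, and let $\cH^\cB_s$ be the compression of $\cH_s$ to the spatial frequencies in $\cB$. Set $s_0=\tau-2N$. By \eqref{geo}, no $k\in\cB$ has $q(k)\in(\tau-3N,\tau-N)$. So all entries of $D$ over $\cB$ are at distance at least $N$ from $s_0$, and $\|(\cH^\cB_{s_0})^{-1}\|\leq(N-v)^{-1}\leq1$.

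Let $\mathcal J$ be the set of basis vectors over $\cB$ whose entry lies within $18N$ of $s_0$. These entries have the plus sign, $|j|\leq18N/\varpi$ and, by \eqref{geo}, $q(k-k_0)\leq42N$. Hence $n=\#\mathcal J\leq N^{d+1}$.

For $|s-s_0|\leq17N$, the block of $\cH_s^\cB$ complementary to $\mathcal J$ has an inverse of norm at most $1$. Its Schur complement $\Sigma(s)$ is thus a holomorphic $n\times n$ matrix with $\|\Sigma(s)\|\leq36N$, and
\[
\|(\cH^\cB_s)^{-1}\|\leq1+(1+v)^2\|\Sigma(s)^{-1}\|
\leq1+(1+v)^2\frac{(36N)^{n}}{|\det\Sigma(s)|}.
\]
Moreover $|\det\Sigma(s_0)|\geq1$, because $\Sigma(s_0)^{-1}$ is a corner of $(\cH^\cB_{s_0})^{-1}$.

Apply \eqref{cartan} to $\det\Sigma(s_0+z)/\det\Sigma(s_0)$, with $\rho=3N$, $\eta=\tau^{-d}$ and $\Lambda=n\log(36N)$. Since $\log\tau\leq N$, we get
\begin{equation}\label{local}
\|(\cH^\cB_{\tau+i\sigma})^{-1}\|\leq\exp(N^{d+3})
\end{equation}
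for $\sigma\in[0,1]$ outside a set of measure at most $24N\tau^{-d}$. The union of these sets over $k_0\in\cS$ has measure $o(1)$. We fix $\sigma$ outside this union.

\emph{Step 3: conclusion.}
Suppose that $\|f\|=1$ and $\|\cH_sf\|<e^{-\tau}$. Let $F_k$ be the $L^2$ norm in time of the $k$-th spatial Fourier coefficient of $f$. Since $|i\varpi j\pm q(k)-s|\geq|q(k)-\tau|$, we have $4v\|1_{\cS^c}f\|\leq1+v\leq2v$. Hence $F_{k_0}\geq\tau^{-d}$ for some $k_0\in\cS$. For the same reason,
\[
4vF_k\leq e^{-\tau}+\sum_mv_mF_{k-m},\qquad k\notin\cS .
\]
Let $w_k=\exp\min\{\dist(k,\cS)^\beta,\tau\}$, so that $w_k\leq e^{|m|^\beta}w_{k-m}$. The finite number $\mu=\sup_kw_kF_k$ satisfies $\mu\leq\max\{1,(1+v\mu)/4v\}$. Therefore $F_k\leq1/w_k$ for all $k$.

Take the $N$, $R$ and $\cB$ attached to $k_0$. By \eqref{geo}, the points of $\cS$ within $R$ of $k_0$ are within $R/4$ of $k_0$. Hence $F_k\leq e^{-(R/4)^\beta}$ for $R/2<|k-k_0|\leq3R/4$. The frequencies with $|k-k_0|>3R/4$ are coupled to $\cB$ only by the coefficients $\hat V(m,\cdot)$ with $|m|>R/4$. It follows that
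\[
\|\cH_s^\cB1_\cB f\|\leq e^{-\tau}+\|1_\cB V1_{\cB^c}f\|
\lesssim e^{-\tau}+R^de^{-(R/4)^\beta}.
\]
With \eqref{local}, this yields
\[
\tau^{-d}\lesssim\exp(N^{d+3})\Big(e^{-\tau}+N^{pd}\exp\big(-4^{-\beta}N^{d+4}\big)\Big).
\]
Since $\log\tau\leq N\leq(\log\tau)^{O(1)}$, this is false for large $\tau$.
\end{proof}

For (H2) we need a localization lemma on the torus. A \emph{flat} is a nonempty set $X\subset\Z^d$ that contains all lattice points of its affine span. Its \emph{direction} is the linear space parallel to that span, and $e(X)$ is the minimum of $q$ on the span. Let $L_s^X=1_XL_s1_X$. Let $\varrho_s(X)$ be the infimum of $\|L^X_sf\|$ over unit vectors $f$ with spatial frequencies in $X$.

\begin{lemma}\label{loc}
For every $c>0$ there are $K'>0$ and a finite set $\mathcal F$ of directions with the following property. Let $s=\tau+i\sigma$, and let $X$ be a flat such that $\varrho_s(X')\geq c$ for all flats $X'\subsetneq X$. Then $\varrho_s(X)\geq c/8$, unless $X$ is \emph{exceptional}, meaning that its direction lies in $\mathcal F$ and $|\tau-e(X)|\leq K'$.
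\end{lemma}

\begin{proof}
Let $\alpha=\|a\|_\infty$, and choose $K\geq\alpha+c$ with $\alpha(\alpha+c)/K\leq c/2$. For an integer $R$ and $n\in\Z^d$, let $\chi_n$ be $R^{-d/2}$ times the indicator of the cube $n+[0,R)^d$ of frequencies. Then $\sum_n\chi_n^2=1$.

The norm of $f\mapsto([a,\chi_n]f)_n$, as a map into $\ell^2(\Z^d;L^2)$, is at most $2\|a\|_\infty$. It is $O(R^{-1/2})$ when $a$ is a trigonometric polynomial in $x$. By uniform approximation, we can fix $R$ so that this norm is at most $c/8$.

Call $k\in X$ resonant if $|q(k)-\tau|\leq K$. Suppose first that the resonant points in some cube affinely span $X$, and let $k_0$ be one of them. The direction of $X$ then has a basis of integer vectors $m_i$ with $|m_i|\leq R\sqrt d$, which leaves finitely many choices. Also $2|q(k_0,m_i)|\leq2K+q(m_i)$, which bounds $q(k_0)-e(X)$. So $X$ is exceptional, for suitable $\mathcal F$ and $K'$.

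Otherwise, let $g$ have its frequencies in $X$ and in one cube. The resonant points of that cube lie in a set $X'$ that is empty or is a proper subflat of $X$. Write $g'=1_{X'}g$ and $g''=g-g'$. Then
\[
K\|g''\|\leq\|L_s^Xg\|+\alpha\|g\|,\qquad c\|g'\|\leq\|L^X_sg\|+\alpha\|g''\|.
\]
By the choice of $K$, these inequalities give $\|L_s^Xg\|\geq c\|g\|/4$. Apply this to $g=\chi_nf$ and sum the squares over $n$. We get $c\|f\|/4\leq\|L^X_sf\|+c\|f\|/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{resolvent} under {\rm(H2)}]
It suffices to prove $\|L_sy\|\geq c\|y\|$ with $c>0$ independent of $\tau\in\mathcal T$. Indeed, for $f=(y,\lambda)$ we then have
\[
c\|y\|\leq\|\cH_sf\|+\|S\|\|\lambda\|,\qquad
(\tau-\|a\|_\infty)\|\lambda\|\leq\|\cH_sf\|+\|G\|\|y\|,
\]
and \eqref{res} follows for large $\tau$. By reflection and by adding dummy variables, we may assume that $\Omega$ is a three-dimensional torus. Conjugating $L_s$ by a periodic scalar function of $t$ and translating $s$, we may also assume that $\hat a(0,t)=0$. Let $\sigma\in\mathcal I=[\varpi/4,3\varpi/4]$. Then $\varrho_s\geq\varpi/4$ on points.

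For a fixed direction of dimension $r$, the flats form a lattice of rank $3-r$, on which $e$ is a positive definite quadratic form. Hence, for that direction and $E\geq1$,
\begin{equation}\label{count}
\#\{X:e(X)\leq E\}\lesssim E^{(3-r)/2}.
\end{equation}

Apply Lemma~\ref{loc} with $c=\varpi/4$. By \eqref{count}, the number of exceptional lines is bounded on average in $\tau$. So it is at most some fixed $n_0$ for $\tau$ in a set $\mathcal T_1$ of lower density at least $1/2$.

An exceptional line is $X=k_0+\Z m$, where $m$ is in a finite set. We can choose $k_0$ so that $q(k_0+jm)=q(m)(j+\kappa)^2+e(X)$ with $\kappa\in[0,1]$. Thus $L_s^X$ is determined by $\sigma$ and by the parameter $(m,\kappa,\tau-e(X))$, which ranges over a compact set. As an operator from its domain to $L^2$, it depends continuously on this parameter. It has compact resolvent, so for each parameter it is invertible for all but finitely many $\sigma\in\mathcal I$.

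Hence every $n_0$-tuple of parameters has a neighborhood on which one value of $\sigma$ makes all $n_0$ operators uniformly invertible. By compactness, there is $c_1>0$ such that each $\tau\in\mathcal T_1$ admits $\sigma\in\mathcal I$ with $\varrho_s\geq c_1$ on all points and lines.

Apply Lemma~\ref{loc} with $c=c_1$. By \eqref{count}, the set of $\tau$ that admit an exceptional plane has density zero. For the other $\tau\in\mathcal T_1$, we have $\varrho_s\geq c_1/8$ on all planes. A last application gives $\varrho_s(\Z^3)\geq c_1/64$ when $\tau$ is large, since $e(\Z^3)=0$.
\end{proof}

\subsection{Properties of the monodromy operator}

We shall use two facts on entire functions. First, if $M$ is of trace class with singular values $s_n$, then both $|\det(I-\zeta M)|$ and $\|\det(I-\zeta M)(I-\zeta M)^{-1}\|$ are at most $\prod_n(1+|\zeta|s_n)$ (see \cite[Chapters IV and V]{GK}). Second, if $\psi$ is entire, nonconstant and of order zero, then
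\begin{equation}\label{barry}
\log\min_{|\zeta|=r}|\psi|>\tfrac12\log\max_{|\zeta|=r}|\psi|
\end{equation}
on a set of $r$ of logarithmic density one. This is a case of Barry's theorem \cite{Ba}.

\begin{proposition}\label{small}
Under the assumptions of Theorem~\ref{main}, let $M$ be $U(t_0+\theta,t_0)$ or its adjoint. If all the Riesz projections of $M$ at nonzero eigenvalues annihilate $h$, then $h=0$.
\end{proposition}

\begin{proof}
By translation in time we may take $t_0=0$. Since $M$ is compact, the assumption gives $\|M^nh\|^{1/n}\to0$. Hence
\[
E(\zeta)=\sum_{n\geq0}\zeta^nM^nh
\]
is entire, and $(I-\zeta M)E(\zeta)=h$. Since $M$ is in every Schatten class, each function $\langle E(\zeta),g\rangle$ is a quotient of entire functions of order zero. It is therefore of order zero.

Let first $M=U(\theta,0)$. By Lemma~\ref{dich}, $Y(t)=(U(t,0)h,P(t)U(t,0)h)$ solves \eqref{hom}, and it decays faster than every exponential. Let $\chi$ be smooth, equal to $0$ for $t\leq0$ and to $1$ for $t\geq\theta$. The periodic function
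\[
f_s(t)=\sum_{n\in\Z}e^{s(t+n\theta)}(\chi Y)(t+n\theta)
\]
satisfies $\cH_sf_s=e^{st}\chi'Y$ on $(0,\theta)$. Taking Fourier coefficients shows that it lies in the domain of $\cH_s$. For $s$ as in Proposition~\ref{resolvent}, we get $\|f_s\|\lesssim e^{(1+\theta)\tau}$.

With $\zeta=e^{s\theta}$, the first component of $f_s$ on $(0,\theta)$ is
\[
e^{st}U(t,0)\big(E(\zeta)-(1-\chi(t))h\big).
\]
Applying $U(\theta,t)$ gives $\|ME(\zeta)\|\lesssim e^{(1+\theta)\tau}$. Since $E=h+\zeta ME$, there is an integer $p$ such that $\|E(\zeta)\|\lesssim|\zeta|^p$ at one point of each circle $|\zeta|=e^{\theta\tau}$, $\tau\in\mathcal T$.

The function $\psi(\zeta)=\sum_{n>p}\zeta^{n-p}\langle M^nh,g\rangle$ has order zero and is bounded at these points. Their radii form a set of positive lower logarithmic density. By \eqref{barry}, $\psi$ is constant, hence zero. As $g$ is arbitrary, $M^{p+1}h=0$, and so $h=0$.

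If $M=U^*(\theta,0)$, apply Lemma~\ref{dich} on $(-\infty,0]$ with $w=0$ and $z(t)=U^*(0,t)h$. Then $Y(t)=(\lambda(-t),-y(-t))$ solves \eqref{hom} with $(a,S,G)(t)$ replaced by $(\bar a,G,S)(-t)$. Proposition~\ref{resolvent} applies to these coefficients. We repeat the argument with the evolution operator $U^*(-s,-t)$. In place of the first component we use the periodic combination $Y_1(t)+P(-t)Y_2(t)=U^*(0,-t)h$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof1}

Let $M=U(\theta,0)$. A vector orthogonal to all generalized eigenvectors of $M$ is annihilated by the Riesz projections of $M^*$. A vector with superexponentially decaying orbit is annihilated by those of $M$, because $M$ is invertible on their finite-dimensional ranges. Hence (i) follows from Proposition~\ref{small}.

For (ii), we use the notation of Lemma~\ref{rep}. Suppose that $h\neq0$. By Proposition~\ref{small}, some nonzero eigenvalue of $M$ has a Riesz projection that does not annihilate $h$. Let $e^{-\theta\nu_0}$ be the largest modulus of such an eigenvalue, and let $\Pi$ be the sum of the Riesz projections on that circle. Let $r$ be the rank of $\Pi$. The Jordan form gives an integer $m_0\geq0$ with
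\[
\|M^n\Pi h\|\asymp(1+n)^{m_0}e^{-n\theta\nu_0},\qquad
\|M^n\Pi\|\lesssim(1+n)^re^{-n\theta\nu_0}.
\]
The vector $M^n(I-\Pi)h$ decays at a strictly larger exponential rate. Setting $f_0(t)=(1+t)^{m_0}e^{-\nu_0t}$, we obtain $\|U(t,0)h\|\lesssim f_0(t)$.

For $t\in[0,T]$ and $n=\lceil t/\theta\rceil$, we also have
\[
\|U(t,0)w_T\|\gtrsim\|M^n\Pi w_T\|
\geq\|M^n\Pi h\|-O\big((1+T)^r\delta_T\big)e^{-n\theta\nu_0}.
\]
Since $\delta_T$ is exponentially small in $T$, it follows that, for large $T$,
\[
f_0(t)\lesssim\|U(t,0)w_T\|\lesssim f_0(t)+\delta_T .
\]
If $h=0$, the same bounds hold with $f_0=0$.

We apply the same argument to $U^*(T_0+\theta,T_0)$ and $g$. The nonzero eigenvalues of this operator are the conjugates of those of $M$. We get $\|U^*(T,t)g\|\lesssim f_1(T-t)$ and
\[
f_1(T-t)\lesssim\|U^*(T,t)z_T\|\lesssim f_1(T-t)+\delta_T .
\]
Here $f_1(t)=(1+t)^{m_1}e^{-\nu_1t}$ if $\lambda_\theta(T_0)\neq0$, and $f_1=0$ otherwise. Finally,
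\[
\delta_T\lesssim f_0(T)+f_1(T)\lesssim f_0(t)+f_1(T-t).
\]
By Lemma~\ref{rep}, $\cD_T(t)\asymp f_0(t)+f_1(T-t)$, which is \eqref{two}. \qed

\section{Proof of Theorem~\ref{example}}\label{proof2}

We first show that the Floquet exponents of the uncontrolled equation with real part near $\tau$ form a net of mesh $O(1/\tau)$. We then arrange some of them in rings, and use an optimal feedback of size $O(1/\tau)$ to pass a solution from each ring to the next.

\subsection{The uncontrolled equation}

\begin{lemma}\label{diag}
One can choose $\varepsilon\in(0,1/4]$ and $\theta\in2\pi\mathbb N$ so that the following holds for \eqref{torus}. The evolution operator of $A$ is $\Phi(t)e^{-(t-s)\cN}\Phi(s)^{-1}$, where $\cN=\diag(\mu_k)$ acts on $\ell^2(\Z^d)$, $\Re\mu_k\geq0$, and $\Phi(t):\ell^2(\Z^d)\to H$ is a fixed isomorphism followed by the translation by $t$ in $x_1$. Moreover, there is $c_*>0$ such that, for all large $\tau$ and all $\sigma\in\R$, some $k$ satisfies
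\begin{equation}\label{net}
|\Re\mu_k-\tau|+\dist(\Im\mu_k-\sigma,\varpi\Z)\leq c_*/\tau .
\end{equation}
\end{lemma}

\begin{proof}
Expand $y$ in the moving basis $e^{ik\cdot x-ik_1t}$, and fix $k_2,\dots,k_d$. The equation becomes
\[
\dot y=-(1+q'(k)+D+\varepsilon V)y\quad\text{on }\ell^2(\Z).
\]
Here $V$ is the sum of the left and right shifts, and
\[
D=\diag(d_j),\qquad d_j=(j+\kappa)^2-ij,\qquad\kappa=2^{1/3}k_2+2^{2/3}k_3 .
\]
For any complex $\kappa$ with $|\Im\kappa|<1/4$, and $j\neq l$, we have
\[
|d_j-d_l|=|j-l|\,|j+l+2\kappa-i|\geq1/2 .
\]
Work in the Banach algebra of matrices with norm $\sum_m\sup_j|Z_{j+m,j}|$. Let $\Gamma Z$ have entries $Z_{jl}/(d_j-d_l)$ off the diagonal and $0$ on it, so that $\|\Gamma\|\leq2$. For small $\varepsilon$, the equation
\[
Z=\varepsilon\,\Gamma\big(Z\diag(VZ)-V(I+Z)\big)
\]
is solved by contraction on the unit ball. The solution is $Z=-\varepsilon\Gamma V+O(\varepsilon^2)$, uniformly in $\kappa$, and its entries are holomorphic in $\kappa$. The commutator $[D,Z]$ is bounded, and
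\[
(D+\varepsilon V)(I+Z)=(I+Z)\big(D+\varepsilon\diag(VZ)\big).
\]
This defines $\Phi$ and $\cN$. The construction involves only the differences $d_j-d_l$, so shifting $j$ amounts to shifting $\kappa$. Therefore
\[
\mu_k=1+q'(k)+\mu(k_1+\kappa)-ik_1,
\]
where $\mu$ is holomorphic in the strip and
\[
\mu(\kappa)=\kappa^2-\varepsilon^2\Big(\frac1{1+2\kappa-i}+\frac1{1-2\kappa+i}\Big)+O(\varepsilon^3).
\]
In particular, $\Re\mu_k\geq0$ and $\Im\mu(1/2)-\Im\mu(0)=\frac45\varepsilon^2+O(\varepsilon^3)$. We fix $\varepsilon$ so small that this difference is positive. We then fix $\theta\in2\pi\mathbb N$ so large that $\varpi$ is smaller than the difference. Note that $\Z\subset\varpi\Z$.

The linear forms $\sqrt2\,n$ and $2^{1/3}k_2+2^{2/3}k_3$ are badly approximable, as one sees by taking norms in $\mathbb Q(\sqrt2)$ and $\mathbb Q(2^{1/3})$. The transference theorem \cite[Chapter V]{Ca} then gives, uniformly in $x\in\R$ and $R\geq1$,
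\[
\min_{0\leq n\leq R}\dist(\sqrt2\,n-x,\Z)\lesssim\frac1R,\qquad
\min_{|k_2|,|k_3|\leq R}\dist(2^{1/3}k_2+2^{2/3}k_3-x,\Z)\lesssim\frac1{R^2}.
\]
Given $\sigma$, choose $\kappa_*\in[0,1/2]$ with $\Im\mu(\kappa_*)\in\sigma+\varpi\Z$. The second bound gives $k_1,k_2,k_3$ with $k_2^2+k_3^2\leq\tau/2$ and $|k_1+\kappa-\kappa_*|\lesssim1/\tau$. The first bound, with $R=\tau/100$, gives integers $n,n'\geq0$ with
\[
(4n'+1)+\sqrt2\,(4n+1)=\tau-1-\Re\mu(\kappa_*)-k_2^2-k_3^2+O(1/\tau).
\]
By Legendre's three-square theorem we can write $4n'+1=k_4^2+k_5^2+k_6^2$ and $4n+1=k_7^2+k_8^2+k_9^2$. Taking $k_j=0$ for $j>9$, we obtain \eqref{net}.
\end{proof}

\subsection{A factorization lemma}

An optimal feedback $SP$ is a product of two nonnegative operators. The next lemma shows that such products can produce small rotations, at the price of some damping. Let $\Pi_1=2I$, and let $\Pi_2,\Pi_3,\Pi_4$ be $2I$ plus the three Pauli matrices. Thus $I\leq\Pi_i\leq3I$.

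\begin{lemma}\label{fac}
For every $K>0$ there are $\gamma,K'>0$ such that the following holds for all large $\tau$. If $Y$ is a $2\times2$ matrix with $\|Y-I\|\leq K/\tau$ and $\det Y>0$, then
\[
e^{-\gamma/\tau}Y=\prod_{i=1}^4\exp(-S_i\Pi_i/\tau)
\]
with Hermitian matrices $0\leq S_i\leq K'I$. The same holds for $1\times1$ matrices, with $\Pi_i=2$.
\end{lemma}

\begin{proof}
The map $(S_i)\mapsto\sum S_i\Pi_i$ sends Hermitian quadruples onto the real space $\mathfrak g$ of matrices with real trace. Indeed, $S_1\Pi_1$ is an arbitrary Hermitian matrix, and the skew parts $\frac12[S_i,\Pi_i]$ span the traceless skew-Hermitian matrices. Let $Z\mapsto(r_i(Z))$ be a linear right inverse, and set $S_i=\gamma\Pi_i^{-1}/4+r_i(Z)$. For large $\gamma$, these matrices are nonnegative whenever $\|Z\|\leq3K$. Uniformly on that ball,
\[
-\tau\log\prod_i\exp(-S_i\Pi_i/\tau)=\gamma I+Z+O(1/\tau).
\]
The left side lies in $\mathfrak g$, since the product is close to $I$ and has positive determinant. We need it to equal $\gamma I-\tau\log Y$. Here $\tau\log Y\in\mathfrak g$ has norm at most $2K$, so Brouwer's theorem provides $Z$.
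\end{proof}

\subsection{Proof of (i)}

\emph{Step 1: the rings.}
Let $\tau_1$ be large; it will be fixed last. Set $\ell_0=0$ and, for $n\geq1$,
\[
\tau_{n+1}=\tau_n+\frac{3c_*}{\tau_n},\qquad
\ell_n=\Big\lfloor\frac{\tau_n}{3\theta c_*}\Big\rfloor,\qquad L_n=\ell_{n-1}+\ell_n .
\]
Then $\tau_n\asymp\ell_n\asymp\sqrt n$ as $n\to\infty$. Number the pairs $(n,j)$, $0\leq j<L_n$, lexicographically by $l=1,2,\dots$, and set $\phi_0=0$. By \eqref{net}, we can choose successively basis vectors $v_l$ of $\ell^2(\Z^d)$ and real numbers $\rho_l,\phi_l$ such that
\[
e^{-\theta\cN}v_l=e^{-\theta\tau_n}\,e^{2\pi ij/L_n}\,e^{\rho_l+i(\phi_l-\phi_{l-1})}v_l,
\qquad|\rho_l|,|\phi_l|\leq\theta c_*/\tau_n .
\]
These vectors are distinct. For different $n$ the moduli of the eigenvalues differ. For the same $n$ their arguments differ, because $|\phi_l-\phi_{l-1}|\leq3\theta c_*/\tau_n<\pi/L_n$.

Let $E_n$, the $n$-th ring, be the span of the $v_l$ with first index $n$. Let $E=\bigoplus E_n$, and let $\Theta$ be the operator equal to $\tau_n$ on $E_n$. On $E$ we have the factorization into commuting diagonal operators
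\[
e^{-\theta\cN}=\Sigma\,e^{-\theta\Theta}D_1D_2 .
\]
Here $\Sigma v_l=e^{2\pi ij/L_n}v_l$. On the pairs $(v_l,v_{l+1})$ with $l$ odd, $D_1=\diag(e^{\rho_l+i\phi_l},e^{\rho_{l+1}-i\phi_l})$. On the pairs with $l$ even, $D_2=\diag(e^{i\phi_l},e^{-i\phi_l})$, and $D_2v_1=v_1$. The discrete Fourier transform gives an orthonormal basis $f_{n,1},\dots,f_{n,L_n}$ of $E_n$ in which $\Sigma$ is the cyclic shift $f_{n,p}\mapsto f_{n,p+1}$.

\emph{Step 2: the desired monodromy.}
The planes spanned by
\[
(f_{n,\ell_{n-1}+p},\ f_{n+1,p}),\qquad n\geq1,\quad1\leq p\leq\ell_n,
\]
form an orthogonal decomposition of $E$. On each of them, let $\mathcal R$ be the rotation by the angle $\pi/(2\ell_n)$ from the first vector toward the second, multiplied by
\[
\alpha_n=\exp(-\theta\tau_n-3\gamma/\tau_n).
\]
The constant $\gamma$ is chosen below. Set $M_0=\Sigma\mathcal R$.

Start from $f_{n,\ell_{n-1}+1}$. Each of the next $\ell_n$ applications of $M_0$ multiplies the norm by $\alpha_n$, rotates the vector, and advances it by one position in both rings. The total angle is $\pi/2$, so
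\[
M_0^{\ell_n}f_{n,\ell_{n-1}+1}=\alpha_n^{\ell_n}f_{n+1,\ell_n+1}.
\]
After $m$ steps, the orbit of $f_{1,1}$ has reached a ring with $n^{3/2}\asymp m$, where $\tau_n\asymp m^{1/3}$. Hence
\begin{equation}\label{decay}
-\log\|M_0^mf_{1,1}\|\asymp m^{4/3}.
\end{equation}

We now write $M_0=e^{-\theta\cN}Y_3Y_2Y_1$, with
\[
Y_3=e^{-\gamma\Theta^{-1}}D_2^{-1},\qquad Y_2=e^{-\gamma\Theta^{-1}}D_1^{-1},\qquad
Y_1=e^{2\gamma\Theta^{-1}+\theta\Theta}\,\mathcal R .
\]
Each $Y_j$ is an orthogonal sum of blocks $b$ of dimension at most two. Each block is $\Theta$-invariant and lies in $E_n\oplus E_{n+1}$, where $E_n$ is the first ring it meets; we write $\tau_b=\tau_n$. On the block $b$, the operator has the form
\[
e^{-\gamma/\tau_b}Y_b,\qquad\|Y_b-I\|\leq K/\tau_b,\qquad\det Y_b>0 .
\]
Since $\tau_n^{-1}-\tau_{n+1}^{-1}=O(\tau_n^{-3})$, the constant $K$ depends only on $\theta$ and $c_*$, provided that $\tau_1$ is large compared with $\gamma$. We take the $\gamma$ that Lemma~\ref{fac} assigns to this $K$, and obtain
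\begin{equation}\label{twelve}
M_0=e^{-\theta\cN}e^{-\mathcal K_{12}}\cdots e^{-\mathcal K_1},\qquad
\mathcal K_i=\bigoplus_b\tau_b^{-1}S^i_b\Pi^i_b .
\end{equation}
For each $i$ the sum runs over one of the three block decompositions of $E$. On its block, $0\leq S_b^i\leq K'I$ and $I\leq\Pi_b^i\leq3I$. We extend these matrices by zero.

\emph{Step 3: the weights.}
For $t\in[-\theta,2\theta]$, let $\Xi_b(t)=e^{-t(\cN-\tau_b)}$, acting on finitely supported vectors, and set
\[
S^i(t)=\sum_b\Xi_bS_b^i\,\Xi_b^*,\qquad
P^i(t)=\sum_b\tau_b^{-1}(\Xi_b^{-1})^*\,\Pi_b^i\,\Xi_b^{-1}.
\]
If $\tau_b=\tau_n$, then $\Xi_b$ and $\Xi_b^{-1}$ have norm $1+O(1/\tau_1)$ on $E_n\oplus E_{n+1}$. Group the blocks according to $n$; each ring meets at most two groups. It follows that $S^i$ and $P^i$ are bounded, nonnegative and strongly continuous, with $\|P^i\|=O(1/\tau_1)$.

The operator $\Xi_b^*(\Xi_{b'}^{-1})^*$ is scalar, and $S_b^i\Pi_{b'}^i=0$ for $b\neq b'$. Therefore
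\begin{equation}\label{SP}
S^i(t)P^i(t)=e^{-t\cN}\mathcal K_i\,e^{t\cN}.
\end{equation}
Differentiating $P^i$ gives
\begin{equation}\label{lyap}
-\dot P^i+\cN^*P^i+P^i\cN=2\sum_b(\Xi_b^{-1})^*\,\Pi^i_b\,\Xi_b^{-1}\geq I\quad\text{on }E,
\end{equation}
and this operator is bounded. For the inequality, write $\Xi_b^{-1}=e^{t(\Theta-\tau_b)}e^{t(\cN-\Theta)}$. The second factor does not depend on $b$ and changes norms on $E$ by a factor $1+O(1/\tau_1)$. The first commutes with the projection on $b$ and changes norms on $b$ by such a factor. The projections on the blocks sum to the identity, so the middle term of \eqref{lyap} is at least $(2-O(1/\tau_1))I$.

Choose disjoint intervals $I_1<\dots<I_{12}$ in $(0,\theta)$. Choose smooth functions $\chi_i\geq0$, supported in $(-\theta,2\theta)$, with $\chi_i=1$ on $I_i$ and $\sum_{i,m}\chi_i(t-m\theta)=1$. Choose also smooth functions $\beta_i\geq0$, supported in $I_i$, with integral one. None of these depends on $\tau_1$. Define
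\[
P_0(t)=\sum_{i,m}(\chi_iP^i)(t-m\theta),\qquad S_0(t)=\sum_{i,m}(\beta_iS^i)(t-m\theta),
\]
\[
G_0=-\dot P_0+\cN^*P_0+P_0\cN+P_0S_0P_0 .
\]
These operators are bounded, strongly continuous and $\theta$-periodic. By \eqref{lyap}, $G_0\geq(1-O(1/\tau_1))I$ on $E$. We now fix $\tau_1$ so large that $G_0\geq0$ and all the previous requirements hold. We extend $P_0$, $S_0$ and $G_0$ by zero on $E^\perp$.

By construction, $P_0$ solves the Riccati equation for $(-\cN,S_0,G_0)$ on finitely supported vectors, hence in the mild sense. Consider the closed loop $\dot\xi=-(\cN+S_0P_0)\xi$, with finitely supported data in $E$. By \eqref{SP}, the function $\eta=e^{t\cN}\xi$ satisfies $\dot\eta=-\sum_i\beta_i(t)\mathcal K_i\eta$ on $[0,\theta]$. By \eqref{twelve}, the monodromy of the closed loop on $E$ is $M_0$.

Finally, set
\[
B=(\Phi S_0\Phi^*)^{1/2},\qquad C=\big((\Phi^{-1})^*G_0\Phi^{-1}\big)^{1/2},\qquad y_0=\Phi(0)f_{1,1}.
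\]
The operator $(\Phi^{-1})^*P_0\Phi^{-1}$ is a nonnegative periodic mild solution of \eqref{ric}, so it equals $P$. Hence $U(m\theta,0)y_0=\Phi(0)M_0^mf_{1,1}$, and \eqref{decay} gives $\|U(t,0)y_0\|\lesssim\exp(-ct^{4/3})$. In Lemma~\ref{rep} we have $h=y_0$ and $g=0$. Therefore
\[
\cD_T(t)\lesssim\|U(t,0)y_0\|+\|U(T,0)y_0\|\lesssim\exp(-ct^{4/3}),
\]
which proves (i). \qed

\subsection{Proof of (ii)}

We use a Carleman argument, with the weight $t^{4/3}$ familiar from Meshkov's work on elliptic equations \cite{Me}. Let $y(t)=U(t,0)y_0$, $\xi=\Phi^{-1}y$ and $\eta=\Phi^*Py$. By Lemmas~\ref{dich} and~\ref{diag}, there is a constant $K$, independent of $y_0$, such that
\begin{equation}\label{ineq}
\|\dot\xi+\cN\xi\|\leq K\|\eta\|,\qquad\|\dot\eta-\cN^*\eta\|\leq K\|\xi\|,
\end{equation}
where the derivatives are taken coordinatewise. Fix $\gamma\geq1$ with $64\gamma^3/81\geq32K^4$, and set $c'=2\gamma$. Suppose that $\cD_T(t)\lesssim\exp(-c't^{4/3})$. Letting $T\to\infty$ in Lemma~\ref{rep}, we see that $y$, $\xi$ and $\eta$ obey the same bound.

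Let $\varphi(t)=\gamma t^{4/3}+rt$, with $r\geq0$. For $t\geq1$ we have $\varphi''\varphi'^2\geq32K^4$ and $\varphi''\leq\varphi'^2$. Let $f$ be a scalar function that vanishes for $t\leq1$, with $f,f'=O(\exp(-c't^{4/3}))$, and let $\Re\mu\geq0$. Then
\[
\int\varphi''|e^\varphi f|^2\leq\int|e^\varphi(f'+\mu f)|^2,\qquad
\int|e^\varphi f|^2\leq4\int\frac{|e^\varphi(f'-\bar\mu f)|^2}{\varphi'^2}.
\]
To see this, multiply $f$ by a unimodular exponential to make $\mu$ real, and set $w=e^\varphi f$. The first inequality follows by keeping only the cross term in $|w'+(\mu-\varphi')w|^2$ and integrating by parts. The second follows from the Cauchy--Schwarz inequality and
\[
-\Re\int\big(w'-(\varphi'+\mu)w\big)\frac{\bar w}{\varphi'}
=\int\Big(1+\frac\mu{\varphi'}-\frac{\varphi''}{2\varphi'^2}\Big)|w|^2\geq\frac12\int|w|^2 .
\]

Let $\chi$ be smooth, equal to $0$ for $t\leq1$ and to $1$ for $t\geq2$. Apply the two inequalities to the coordinates of $\chi\xi$ and $\chi\eta$, sum, and use \eqref{ineq}. Uniformly in $r$, we get
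\begin{align*}
\int\varphi''\|e^\varphi\chi\xi\|^2
&\leq2K^2\int\|e^\varphi\chi\eta\|^2+O(e^{2\varphi(2)})\\
&\leq16K^4\int\frac{\|e^\varphi\chi\xi\|^2}{\varphi'^2}+O(e^{2\varphi(2)}).
\end{align*}
The last integral is absorbed by the left side. Hence $\int_2^\infty\varphi''e^{2(\varphi-\varphi(2))}\|\xi\|^2$ stays bounded as $r\to\infty$. So $\xi(t)=0$ for $t>2$, and $y_0=0$ by backward uniqueness. \qed

\section{Further comments}\label{comments}

\subsection{Intermediate dimensions and rough local weights}
For arbitrary weights on flat tori, the lower bound holds if $d\leq3$ and can fail if $d\geq9$. We do not know the critical dimension. The weights constructed in Theorem~\ref{example} are nonlocal, and the superexponential rate is obtained for particular initial states. It would be interesting to know whether such a rate can occur with $B=\chi_\omega$ and $C=I$, or for all initial states at once.

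\subsection{General domains}
The geometry enters the proof of Theorem~\ref{main} only through Proposition~\ref{resolvent}. The theorem therefore holds on every bounded smooth domain on which that estimate holds. Our proofs of the estimate use the lattice of frequencies, and do not cover the general $C^2$ domains considered in \cite{TZeZ}.

\end{document}
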